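# An Approximate Integrality Theorem for Flows in Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for rounding generalized flows to flows that use one path per request. Consider a lossy network with one source and requests of arbitrary sizes. Suppose that $F$ requests can be served fractionally, on paths that each have room for a whole request. We prove that at least $(1-\xi)F$ requests can be served on single paths, with the capacities exceeded by a factor of $O(\log \xi^{-1})$. This factor does not depend on the network, the gains, or the demands, and the paths are found in deterministic polynomial time. As a consequence, we obtain a constant-factor approximation, violating no capacity, for the maximum flow on at most $k$ paths in a lossy network. The proof replaces the generalized flow by an ordinary flow in a larger network. We leave open whether all requests can be served with constant congestion.

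## 1 Introduction

This paper is about generalized flows in which a shipment cannot be divided. In a generalized network every arc $e$ has a capacity and a *gain factor* $\gamma(e)$, by which flow is multiplied as it crosses the arc. The network is *lossy* if no gain exceeds one. We are given a source and a list of requests, each asking that a certain amount be delivered to a certain node along a single path. The capacity that a request takes up on an arc depends on the losses it suffers later, and so on the rest of its path.

When shipments can be divided, the problem is well understood. Goldberg, Plotkin and Tardos [6] gave the first combinatorial polynomial-time algorithms. One of them augments along *fat paths*, which have room to deliver a prescribed amount. Tardos and Wayne [18] obtained simple algorithms by rounding the gains to powers of a base close to one. Strongly polynomial algorithms are due to Végh [19] and to Olver and Végh [11]. Jiang, Kapralov, Li and Sidford [7] reach high accuracy in nearly linear time on moderately dense graphs. This work carries much of the algorithmic theory of ordinary flows over to networks with gains. It provides no counterpart of the integrality theorem, on which most combinatorial uses of ordinary flows depend.

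Counterparts are known in two special cases. If all gains equal one, we have Kleinberg's single-source unsplittable flow problem [8]. Dinitz, Garg and Goemans [5] showed that a fractional solution can then be rounded so that no arc is overloaded by more than the largest demand. If every path has two arcs, we have scheduling on unrelated machines, where Lenstra, Shmoys and Tardos [10] proved a bound of the same kind. Bamas, Li and Rohwedder [3] recently studied a different integral problem, in which arc flows must be integers but may branch at nodes. Their capacity violation grows with the size of the network.

For long paths with arbitrary gains, the only earlier tool we know of is randomized rounding [14]. In a network with $m$ arcs, it needs congestion $O(\log m/\log\log m)$ to keep a constant fraction of the requests. At constant congestion $c$ it guarantees only an $m^{-O(1/c)}$ fraction. For directed multicommodity flow a polynomial loss of this kind is unavoidable [4]. One might expect the same with gains, because two requests that meet at a node cannot exchange routes without changing the loads elsewhere.

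We show that this loss does not occur in single-source lossy networks. Let $F$ be the largest number of requests that can be served fractionally on fat paths. Our main result (Theorem 3) serves at least $(1-\xi)F$ requests on single paths with congestion $O(\log\xi^{-1})$. Some congestion is necessary: at congestion one, the problem is NP-hard to approximate within a polynomial factor even without gains [16]. The result yields what is, to our knowledge, the first constant-factor approximation for the maximum flow on at most $k$ paths in a lossy network. Baier, Köhler and Skutella [2] gave such an approximation for ordinary networks. Unlike the theorems of [5, 10], ours may leave a small fraction of the requests unserved. Its constant is very large, and we have not tried to reduce it.

As in Kolliopoulos and Stein [9], we group shipments by size and use ordinary flow integrality. The new difficulty is that a rerouted shipment drifts away from the size of its group. We show that almost all of the flow can either complete its trip with bounded drift, or reach a place where it has become much smaller than planned. In the second case the saving pays for another attempt, and the congestion of all the attempts forms a convergent series.

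## 2 Preliminaries

### 2.1 Lossy Networks and Requests

A *lossy network* $G=(V,E,s,u,\gamma)$ has $n$ nodes, $m$ directed arcs, a source $s$, capacities $u(e)>0$, and gains $0<\gamma(e)\le 1$. The gain $\gamma(P)$ of a path is the product of the gains of its arcs. A network with no cycle of gain above one can be made lossy by changing the units at its nodes [18], so our results apply to it as well. All data are rational, and logarithms are to base 2.

There are $k$ *requests*. Request $i$ has a node $t_i\ne s$ and a demand $d_i>0$, and several requests may share a node. If request $i$ is served on a simple $s$–$t_i$ path $P$, then the amount entering an arc $e\in P$ is
$$\sigma_i(P,e)=d_i/\gamma(P_e),$$
where $P_e$ is the suffix of $P$ that begins with $e$. A *routing* chooses some requests and one path for each. Its *congestion* is the maximum over arcs $e$ of the total amount entering $e$, divided by $u(e)$.

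### 2.2 The Fat-Path Relaxation

A path $P$ is *fat* for request $i$ if $\sigma_i(P,e)\le u(e)$ for all $e\in P$. Let $F$ be the optimum of the following program, which has a variable $w(i,P)\ge0$ for every request $i$ and every path that is fat for it:
$$\max \sum_{i,P}w(i,P)\quad\text{s.t.}\quad \sum_P w(i,P)\le1\ \ \forall i,\qquad \sum_{i,\;P\ni e}w(i,P)\,\sigma_i(P,e)\le u(e)\ \ \forall e.$$
A routing of congestion at most one serves at most $F$ requests. The restriction to fat paths is needed, since otherwise one request could be spread over many thin arcs.

### 2.3 Ordinary Flows

We use flow decomposition and three standard facts [1]. All the objects below can be computed in polynomial time.

**(F1)** If all finite capacities are multiples of $1/q$, then a bounded maximum flow or minimum cost circulation problem has an optimal solution whose values are multiples of $1/q$.

**(F2)** A circulation can be made integral by rounding the flow on each arc up or down.

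**(F3)** A circulation has minimum cost if and only if there are labels $\pi$ satisfying *complementary slackness*: the reduced cost $c(v,w)+\pi(v)-\pi(w)$ is nonpositive on arcs with flow, and nonnegative on unsaturated arcs. Suppose these conditions hold, possibly without flow conservation, and every node is reachable from $o$ in the residual network. They continue to hold if we augment along a shortest residual path from $o$ and add the reduced-cost distances from $o$ to the labels.

## 3 From Gains to Costs

In this section we reduce the problem to one about an ordinary network with arc costs. We traverse all paths of $G$ *backward*, from $t_i$ to $s$. In this direction, the size of a shipment is determined by the arcs it has already crossed.

### 3.1 Rounding the Gains

Following [18], we round to powers of $2^{1/n}$. Put
$$r(e)=\lceil -n\log\gamma(e)\rceil/n\ \ge 0,\qquad h_i=\lceil n\log d_i\rceil/n .$$
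A backward walk for request $i$ starts at *level* $h_i$, and its level grows by $r(e)$ when it crosses $e$. If its level just after crossing $e$ is $h$, then its *charge* on $e$ is $2^{\lceil h\rceil}$. A simple path involves at most $n$ roundings, so it satisfies
$$\sigma_i(P,e)\le 2^h\le 2^{\lceil h\rceil}\le 4\,\sigma_i(P,e). \tag{1}$$
Since $r\ge0$, deleting a closed subwalk raises none of the remaining levels.

**Lemma 1.** *In polynomial time we can assign weights to polynomially many pairs $(i,P)$, with $P$ a simple $s$–$t_i$ path, so that the following hold. The total weight is at least $F$, and each request has weight at most one. On each arc $e$, every single charge is at most $4u(e)$, and so is the weighted sum of the charges.*

*Proof.* Form a network with nodes $(v,h)$, where $h$ ranges over the multiples of $1/n$ between $\min_i h_i$ and $\log(4\max_e u(e))$. For $e=(v,w)$, include an arc from $(w,h)$ to $(v,h+r(e))$ if its charge is at most $4u(e)$. Request $i$ supplies up to one unit at $(t_i,h_i)$, if that node exists. Maximize the ordinary flow into the nodes $(s,h)$, subject to the bounds on the weighted sums of charges.

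This is a linear program of polynomial size, and by (1) its value is at least $F$. Decompose an optimal flow into paths, project them to $G$, and delete closed subwalks. ∎

### 3.2 Bundles and the Class Network

Let $H$ be a directed graph with rational arc costs $c$, no negative cycle, and a set $Z$ of end nodes. A *strand* is a simple path that ends in $Z$ and whose subpaths all have cost at most one. It may consist of a single node. Note that a suffix of a strand is a strand.

Fix a positive integer $q$. A *bundle* $\mathcal Q$ is a multiset of strands, each of *mass* $1/q$. We write $|\mathcal Q|$ for the total mass, $x(a)$ for the mass of the strands that use arc $a$, and $b(v)$ for the mass of those that start at $v$.

Consider a family of walks in $H$. Each traversal of an arc $a$ contributes $2^{c(W)}$, where $W$ is the prefix of the walk that ends with this traversal. The sum of these contributions is the *pressure* of the family on $a$.

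We obtain a bundle from any subset of the pairs in Lemma 1 as follows. Round the weights down to multiples of $1/q$. Turn each pair $(i,P)$ into copies of a path that starts at a private *request node* $i$ and then visits the nodes $(v,\lceil h\rceil)$. Here $v$ runs backward along $P$, and $h$ is the level at $v$. The union of these paths is the *class network* $H$, and $Z$ consists of its nodes $(s,j)$.

The arc leaving a request node has cost zero. An arc from $(w,j')$ to $(v,j)$ that comes from $e\in E$ has cost $r(e)-(j-j')$. The cost of a cycle is a sum of values of $r$, so it is nonnegative. The cost of a subpath of one of our paths is a difference of two numbers of the form $h-\lceil h\rceil$, so it lies in $(-1,1)$. Hence the paths are strands.

**Lemma 2.** *Suppose some walks in the class network start at distinct request nodes, end in $Z$, and have pressure at most $C\lceil x(a)\rceil$ on every arc $a$. Then their requests have a routing of congestion at most $20C$.*

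*Proof.* Project the walks to $G$. If a prefix $W$ leads from request node $i$ to $(v,j)$, then its level is
$$j+c(W)+h_i-\lceil h_i\rceil\le j+c(W).$$
Delete closed subwalks. By (1), the amount entering $e$ is at most
$$C\sum_a 2^{j(a)}\,(x(a)+1),$$
where $a$ ranges over the arcs of $H$ that come from $e$, and $j(a)$ is the class of the head of $a$.

By Lemma 1, $\sum_a2^{j(a)}x(a)\le4u(e)$ and $2^{j(a)}\le 4u(e)$. Since $|c(a)|<1$, at most two of these arcs have the same value of $j(a)$. Hence $\sum_a2^{j(a)}\le16u(e)$. ∎

It remains to round a bundle to walks of low pressure. A minimum cost flow controls the average cost of the walks, but this is not enough. Take $p$ long parallel chains whose arcs cost $1/p$. At every step, add one bypass of cost $-(p-1)/p$ that is shared by all chains. If the chains take turns on the bypasses, they form a bundle. Now suppose each bypass has constant capacity. A minimum cost flow may give all the bypasses to the same few walks, and then the pressure of the others grows exponentially.

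## 4 Stopping the Strands

In this section we locate the places where a walk can lower its cost substantially. Throughout Sections 4 and 5 we fix a bundle $\mathcal Q$, a number $N\ge\max\{1,|\mathcal Q|\}$, and integers $L\ge24$ and $D\ge8$. Give each arc $a$ of $H$ the capacity
$$U(a)=\lceil 4DL\,x(a)\rceil .$$
Extend $H$ by a root $o$, a node $\langle Q\rangle$ for each strand $Q$, and the following arcs:

- $(o,v)$ for each node $v$ of $H$, with cost $2D$ and infinite capacity;
- $(v,\langle Q\rangle)$ for each $v\in Q$, with cost zero and infinite capacity;
- $(\langle Q\rangle,o)$, with cost zero and capacity $L/q$.

A minimum cost circulation picks out paths of $H$ of cost at most $-2D$, and assigns the end of each to a strand. These paths may start where the bundle has too little mass to feed them. Subroutine STOP corrects this. It may *stop* a strand at one of its nodes, and later move the stop to an earlier node. The *active part* of a strand is its prefix up to the stop, or the whole strand if it has not been stopped. The retreating endpoints resemble those in proofs of Pym's linkage theorem [12]. The subroutine is given in Figure 1.

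```
Input: bundle Q, parameters L and D
Output: stops, circulation y, labels π with π(o) = 0
  (y, π) ← minimum cost circulation in multiples of 1/q, with its labels
  while y(o,v) exceeds the mass stopped at v, for some v, do
    if some active part contains v and its strand is not stopped at v then
      stop that strand at v                                      {stop}
    else
      choose an arc a = (v,w) of H with y(a) > 0                 {trim}
      decrease y(o,v) and y(a) by 1/q
      reset the capacity of a to y(a)
      send 1/q along a shortest residual path from o to w, and update π
    end if
  end while
```
Figure 1: STOP$(\mathcal Q,L,D)$

With respect to the final labels, the *toll* of an arc $a=(v,w)$ of $H$ is
$$\tau(a)=\max\{0,\ \pi(w)-\pi(v)-c(a)\}.$$

**Lemma 3.** *STOP ends after at most $qN|V(H)|+q\sum_aU(a)$ iterations. Its output has the following properties.*

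1. *Every node $v$ of $H$ has $\pi(v)\le2D$. The flow $y(o,v)$ equals the mass stopped at $v$, and if it is positive then $\pi(v)=2D$.*
2. *If $y(v,\langle Q\rangle)>0$ then $\pi(v)\le0$. The strands that contain a node of negative label have total mass at most $N/L$.*
3. *Every arc $a=(v,w)$ of $H$ has $c(a)+\tau(a)\ge\pi(w)-\pi(v)$, with equality if $y(a)>0$.*
4. *We have $y\le U$ on $H$. If $a$ lies on an active part and $\tau(a)>0$, then $y(a)=U(a)$.*

*Proof.* We maintain two invariants. First, $y$ is a circulation in multiples of $1/q$ that satisfies complementary slackness with $\pi$ for the current capacities. Second, the mass stopped at each node $v$ is at most $y(o,v)$.

Complementary slackness on $(o,v)$ gives $\pi(v)\le2D$, with equality if that arc has flow. On the other new arcs it gives $\pi(v)\ge\pi(\langle Q\rangle)$ for $v\in Q$. If $y(v,\langle Q\rangle)>0$, then $(\langle Q\rangle,o)$ also has flow, and so $\pi(v)=\pi(\langle Q\rangle)\le0$.

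A stop step clearly preserves the invariants. In a trim step we have $\pi(v)=2D>0$, so all flow leaving $v$ stays in $H$, and the arc $a$ exists. After the decrease, $a$ is saturated and complementary slackness still holds. The root has an excess of $1/q$, and $w$ has the same deficit. Every node is reachable from $o$ by arcs of infinite capacity, so (F3) restores the first invariant. The augmenting path does not return to $o$, so it decreases no value $y(o,\cdot)$. This preserves the second invariant.

A strand is stopped at most once at each of its nodes, and a trim step lowers a capacity by at least $1/q$. This bounds the number of iterations.

Property 1 and the first half of property 2 now follow. If a node of $Q$ has a negative label, then $\pi(\langle Q\rangle)<0$, so $(\langle Q\rangle,o)$ carries $L/q$. The flow through $o$ equals the stopped mass, which is at most $N$. This gives the second half of property 2.

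Property 3 follows from the definition of $\tau$ and complementary slackness. When an arc is trimmed it lies on no active part, and active parts only shrink. Thus the arcs on the final active parts keep their original capacities, and property 4 follows as well. ∎

## 5 One Stage of the Rounding

In this section we move almost all of the bundle into an ordinary network whose paths are all safe to use. Strands that pay little toll either reach $Z$ or continue along $y$. Strands that pay much toll take turns on the arcs where they pay it, as the chains do in the example of Section 3.2. We first organize these turns, then build the network, and finally remove its unsafe paths.

### 5.1 Tickets and Blocks

Split $o$ into two nodes joined by an arc, round $y$ using (F2), and decompose the result into simple cycles of unit flow. The cycles through the root yield a family $\mathcal Y$ of at most $\lceil N\rceil\le 2N$ simple paths in $H$. By property 3, each other cycle has cost equal to minus its toll. Since $H$ has no negative cycle, that toll is zero.

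Consequently, every arc $a$ lies on at most $U(a)$ paths of $\mathcal Y$. By property 4, it lies on exactly $U(a)$ of them if it is on an active part and $\tau(a)>0$.

Call a strand *lost* if it contains a node of negative label. Call any other strand *cheap* if its active part has total toll less than one, and *dear* otherwise. For a dear strand $Q$, let $\theta(Q,a)$ be the part of its first unit of toll that is paid on $a$. Thus $0\le\theta(Q,a)\le\min\{1,\tau(a)\}$ and $\sum_a\theta(Q,a)=1$. If $\theta(Q,a)>0$, then the prefix of $Q$ before $a$ has toll less than one.

A *ticket* is a triple $(Q,a,Y)$ with $Q$ dear, $\theta(Q,a)>0$, and $a\in Y\in\mathcal Y$. It is *located* at the tail of $a$ and has mass $\theta(Q,a)/(qU(a))$. The tickets of a dear strand have total mass $1/q$. For fixed $Y$ and $a$, the tickets have total mass at most
$$\frac{x(a)\min\{1,\tau(a)\}}{U(a)}\le\frac{\min\{1,\tau(a)\}}{4DL}. \tag{2}$$

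We cut each $Y\in\mathcal Y$ into consecutive *blocks* of arcs, much as Shmoys and Tardos [17] cut a machine into slots. Scanning $Y$ from its start, we close a block as soon as its ticket mass reaches $1/L$. A remainder of mass less than $1/L$ may be left at the end. A block is *usable* if at least two more blocks follow it on $Y$.

**Lemma 4.** *Every block has ticket mass in $[1/L,2/L)$ and toll at least $4D$. The tickets outside usable blocks have total mass at most $10N/L$.*

*Proof.* The first sentence follows from (2). On each of the at most $2N$ paths, the last two blocks and the remainder have total mass less than $5/L$. ∎

### 5.2 The Stage Network

The stage network $S$ has a source, a sink, a node $v^1$ for each $v$ with $\pi(v)\ge0$, a node $v^2$ for each $v$, and the nodes $\langle Q\rangle$. Its arcs have capacities and *lengths*. Unless stated otherwise, the capacity is infinite and the length is zero.

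- **Entry.** There is an arc from the source to $v^1$, of capacity $b(v)$.
- **Approach.** For each arc $a=(v,w)$ of $H$ with $\pi(v),\pi(w)\ge0$, there is an arc $(v^1,w^1)$ of capacity $4Lx(a)$ and length $c(a)+\tau(a)$.
- **Finish.** For $v\in Z$, there is an arc from $v^1$ to the sink.
- **Descent.** There is an arc $(v^1,v^2)$ if some strand is stopped at $v$. For each arc $a=(v,w)$ of $H$ with $y(a)>0$, there is a *descent arc* $(v^2,w^2)$ of capacity $4Ly(a)$. If $y(v,\langle Q\rangle)>0$, there is an arc $(v^2,\langle Q\rangle)$, called a *transfer arc at $v$*.
- **Ride.** Each usable block $B$ has its own *ride arc*, of capacity 8, between two new nodes. For each ticket of $B$ located at $v$, there is an arc from $v^1$ to the tail of the ride arc. For each ticket $(Q,a,Y)$ of the second block after $B$, located at $v'$, there is an arc from the head of the ride arc to $\langle Q\rangle$. This is a transfer arc at $v'$.
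- **Exit.** There is an arc from $\langle Q\rangle$ to the sink, of capacity $8L^2/q$.

A simple source–sink path in $S$ *represents* a walk in $H$. Its approach and descent arcs stand for the corresponding arcs of $H$. A ride that is entered from $v^1$ and left by a transfer arc at $v'$ stands for the subpath of $Y$ from $v$ to $v'$. The walk ends either in $Z$ or at the node of its transfer arc.

**Lemma 5.** *The network $S$ has no cycle of negative length, and every path has length at least $-2D$. If a simple source–sink path has length at most $D$, then every prefix of its walk costs at most $3D$. If the path also uses a transfer arc, then the whole walk costs at most $-D$.*

*Proof.* Only approach arcs have nonzero length. By property 3, a sequence of approach arcs from $v^1$ to $w^1$ has length at least $\pi(w)-\pi(v)$, and these labels lie in $[0,2D]$. This proves the first sentence.

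Now take a path of length at most $D$. Every prefix of its approach part has length at most $3D$, because the rest has length at least $-2D$. Tolls are nonnegative, so these prefixes cost at most $3D$, and the whole approach part costs at most $D$.

Descents and rides use only arcs with $y>0$. On such arcs, a walk from $v$ to $w$ costs $\pi(w)-\pi(v)$ minus its toll. A descent starts at the largest possible label, $2D$, and ends at a nonpositive label. So its prefixes cost at most zero, and its total cost is at most $-2D$. A ride starts at a nonnegative label, so its prefixes cost at most $2D$. It contains an entire block, so by Lemma 4 its total cost is at most $2D-4D$. Adding the approach part gives both claims. ∎

**Lemma 6.** *The network $S$ has a path flow $\varphi$ of value at least $|\mathcal Q|-11N/L$ whose paths have length at most 2. It respects the entry capacities, and uses at most a $1/(4L)$ fraction of every other finite capacity.*

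*Proof.* Discard the lost strands, whose mass is at most $N/L$. Send the mass of each cheap strand along its active part, using approach arcs. If the strand is not stopped, it ends in $Z$ and takes a finish arc. By property 1, $y$ carries all the stopped mass to the nodes $\langle Q\rangle$. We send the stopped cheap strands along their share of $y$, using descent arcs.

Divide each dear strand among its tickets, and discard the tickets outside usable blocks. By Lemma 4 this loses at most $10N/L$. Send each remaining ticket along its strand to its location, and then through the ride arc of its block. Divide the flow leaving a ride arc among its transfer arcs, in proportion to the masses of the tickets that define them.

Every approach part used is a prefix of a strand with toll below one, so its length is at most 2. An approach arc carries at most $x(a)$, a descent arc at most $y(a)$, and a ride arc at most $2/L$.

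Finally, $\langle Q\rangle$ receives at most $L/q$ from descents. Any two blocks differ in mass by less than a factor of two, and each ticket defines at most one transfer arc. So $\langle Q\rangle$ receives at most $2/q$ from rides. The total is at most $2L/q$, as required. ∎

### 5.3 Selecting the Safe Paths

Subroutine STAGE runs STOP, builds $S$, and computes a source–sink flow $f$ that maximizes the *profit*
$$D\,|f|-\sum_\alpha \operatorname{length}(\alpha)f(\alpha),$$
where $|f|$ is the value of $f$. By (F1) we may take $f$ in multiples of $1/q$. A *live path* is a simple source–sink path with positive flow on all its arcs.

STAGE also outputs a new bundle $\mathcal Q'$. For every $1/q$ units on a transfer arc at $v$ that enters $\langle Q\rangle$, the new bundle has one copy of the suffix of $Q$ starting at $v$.

**Theorem 1.** *The output of STAGE satisfies the following.*

1. *$|f|\ge|\mathcal Q|-12N/L$.*
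2. *The bundle $\mathcal Q'$ has $|\mathcal Q'|\le|\mathcal Q|$ and arc masses $x'\le8L^2x$.*
3. *Every live path represents a walk whose prefixes cost at most $3D$. If the path uses a transfer arc, the walk costs at most $-D$.*
4. *Suppose a family of live paths uses each approach, descent and ride arc $\alpha$ at most $\lceil f(\alpha)\rceil$ times. Then its walks traverse each arc $a$ of $H$ at most $36DL^2\lceil x(a)\rceil$ times.*

*Proof.* Since no cycle has negative length, the paths in a decomposition of $f$ form an optimal solution to the path formulation of the profit problem. Take an optimal dual solution. It assigns prices $z(\alpha)\ge0$ to the arcs of finite capacity, so that every simple source–sink path has price at least $D$ minus its length. By Lemma 5 and duality,
$$\sum_\alpha \operatorname{capacity}(\alpha)\,z(\alpha)=\operatorname{profit}(f)\le3DN .$$

Consider the flow $\varphi$ of Lemma 6. Entry arcs of positive price are saturated by $f$, so at most $|f|$ units of $\varphi$ use them. Every other path of $\varphi$ has price at least $D-2$ on its non-entry arcs. Therefore
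$$(|\varphi|-|f|)(D-2)\le\frac{3DN}{4L}.$$
As $D\ge8$, this gives $|\varphi|-|f|\le N/L$, which proves part 1.

Part 2 follows from the entry and exit capacities. In particular, each strand gives rise to at most $8L^2$ suffixes.

If a live path had length greater than $D$, removing a little flow along it would increase the profit. So part 3 follows from Lemma 5.

For part 4, the approach and descent copies of $a$ are each used at most $4L\,U(a)$ times. The arc $a$ occurs on at most $U(a)$ paths of $\mathcal Y$. An occurrence can be crossed only by the rides of its own block and of the two preceding blocks, hence at most 24 times. The total is at most
$$(8L+24)U(a)\le9L\cdot4DL\lceil x(a)\rceil . \qquad ∎$$

Part 3 covers all live paths, not just those in one decomposition of $f$. This is what allows us to round $f$ as an ordinary flow.

## 6 Rounding in Stages

In this section we chain the stages together and round all of them with one maximum flow computation. This keeps half of the bundle. We then use error-scaling to serve all but a $\xi$ fraction of $F$.

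### 6.1 Staged Rounding (SR)

Each stage may multiply the arc masses by $8L^2$. We choose $2^D=L^3$, so that the decrease in cost more than makes up for this. We also double $L$ from one stage to the next, so that the lost masses form a geometric series. Algorithm SR is given in Figure 2.

```
Input: bundle Q_0 of mass N ≥ 1
Output: ⌈N/2⌉ walks that end in Z
  Set L_j = 2^(j+6) and D_j = 3(j+6)
  Let J ≥ 1 be least such that D_0 + ... + D_(J-1) ≥ log N
  for j = 0, ..., J-1 do
    (S_j, f_j, Q_(j+1)) ← STAGE(Q_j, L_j, D_j)
  end for
  Join the stages into one network, and round the flows up to get capacities
  Find an integral flow of value ⌈N/2⌉, and decompose it into simple paths
  Output the walks that these paths represent
```
Figure 2: SR$(\mathcal Q_0)$

The stages are joined as follows.

- In $S_j$, keep only the arcs with $f_j>0$, and delete the nodes $\langle Q\rangle$ with their exit arcs.
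- Redirect every transfer arc at $v$ into a new *junction* $(v,j+1)$. The entry arc of $S_{j+1}$ into $v^1$ now starts at this junction.
- For each strand of $\mathcal Q_J$ that starts at $v$, add an arc from $(v,J)$ to the sink. It carries flow $1/q$ and represents that strand.
- Identify all the sinks, and use the source of $S_0$ as the source.

The capacity of each arc is its flow rounded up to an integer.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Given a bundle of mass $N\ge1$, Algorithm SR finds $\lceil N/2\rceil$ walks that end in $Z$. At most $\lceil b(v)\rceil$ of them start at any node $v$, and their pressure on every arc $a$ is at most $C_0\lceil x(a)\rceil$. The running time is polynomial in $qN$ and the encoding size of $H$.*

*Proof.* All the bundles have mass at most $N$, so Theorem 1 applies to each stage with the same $N$. In the joined network, flow is conserved except at the junctions. The flow into $(v,j)$ is the mass of $\mathcal Q_j$ that starts at $v$, and the flow out is no larger. The amount reaching the sink is
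$$N-\sum_{j<J}\bigl(|\mathcal Q_j|-|f_j|\bigr)\ \ge\ N-\sum_{j\ge0}\frac{12N}{L_j}\ >\ \frac N2 .$$
Discarding the flow that ends at junctions leaves a feasible flow of this value. By (F1), there is an integral flow of value $\lceil N/2\rceil$. The entry arcs of $S_0$ give the bound on the starting nodes.

We now bound the pressure. By part 3 of Theorem 1, a walk that enters stage $j$ has cost at most $-\sum_{i<j}D_i$ at that moment. So each of its traversals in stage $j$ contributes at most
$$2^{3D_j}\prod_{i<j}2^{-D_i}=L_j^9\prod_{i<j}L_i^{-3}.$$
By parts 2 and 4, the number of traversals of $a$ in stage $j$ is at most
$$36D_jL_j^2\,\lceil x(a)\rceil\prod_{i<j}8L_i^2 .$$
Since $\prod_{i<j}(8/L_i)=2^{-j(j+5)/2}$, all the stages together contribute at most
$$\lceil x(a)\rceil\sum_{j\ge0}108\,(j+6)\,2^{11(j+6)-j(j+5)/2}.$$
This series converges.

It remains to count the strands of $\mathcal Q_J$. A walk reaches such a strand with cost at most $-\log N$, and each prefix of the strand adds at most one. There are $\lceil N/2\rceil\le N$ walks, so together they contribute at most 2 on any arc. These strands are suffixes of original strands, so they use only arcs with $x(a)>0$. This proves the pressure bound.

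Finally, $J=O(1+\sqrt{\log N})$, so all the numbers $L_j$, $D_j$ and $U(a)$ are polynomial in $N$. Each bundle has at most $qN$ strands. Thus Lemma 3 bounds each call to STOP by a polynomial, and all the other networks have polynomial size. ∎

### 6.2 Iterative Staged Rounding (ISR)

Algorithm ISR repeats SR on the requests that are still unserved, in the manner of error-scaling [13, 18]. It computes the weights of Lemma 1 once, and sets $q$ to twice the number of weighted pairs.

In each round, let $F'$ be the total weight of the unserved requests. If $F'=0$, the algorithm stops. If $0<F'\le2$, it serves one unserved request on any of its paths of positive weight. If $F'>2$, it forms the bundle of the unserved requests as in Section 3.2, runs SR, and converts the walks to a routing by Lemma 2. It performs at most $\lceil\log_{8/5}\xi^{-1}\rceil$ rounds.

**Theorem 3.** *Let $G$ be a single-source lossy network with arbitrary requests, let $F$ be the optimum of the fat-path relaxation, and let $0<\xi\le1/2$. In deterministic polynomial time, Algorithm ISR finds a routing that serves at least $(1-\xi)F$ requests and has congestion $O(\log\xi^{-1})$.*

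*Proof.* Suppose $F'>2$. Rounding the weights loses at most $1/2$, so the bundle has mass $N\ge3F'/4>1$. Every request node has $b\le1$, so the walks of Theorem 2 start at distinct request nodes. The round therefore serves at least $3F'/8$ requests. By Lemma 2, its congestion is at most $20C_0$.

If $0<F'\le2$, the round again serves at least $3F'/8$ requests. Its congestion is at most 4, by (1) and Lemma 1.

Let $\Delta$ be $F$ minus the number of requests served so far. Each request has weight at most one, so $F'\ge\Delta$. While $\Delta$ is positive, a round thus reduces it to at most $5\Delta/8$. At the end, $\Delta\le\xi F$. The congestions of the rounds add up to $O(\log\xi^{-1})$. Each round serves a request, so there are at most $k$ rounds, and each takes polynomial time. ∎

## 7 Applications and Limitations

Let $C\ge1$ be the congestion bound of Theorem 3 for $\xi=1/2$. We first return to the generalized maximum flow problem, where the objective is the amount delivered to a sink $t$. Initial excesses at several nodes, as in [18], can be modeled by arcs from $s$. Let $\mathrm{OPT}_k$ be the largest value of a feasible flow that is a sum of at most $k$ path flows.

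**Corollary 1.** *In a lossy network, we can find a feasible flow on at most $k$ paths with value at least $\mathrm{OPT}_k/(8C)$. The running time is polynomial in $k$ and the input size.*

*Proof.* As in [2], we reduce to paths of equal value. Assume $\mathrm{OPT}_k>0$, and let $d$ be the power of two with
$$\mathrm{OPT}_k/(4k)<d\le\mathrm{OPT}_k/(2k).$$
A path that delivers $g$ units can serve $\lfloor g/d\rfloor$ requests of demand $d$ at $t$. The optimal paths can therefore serve at least $\mathrm{OPT}_k/d-k\ge k$ such requests. So the instance with $k$ of these requests has $F=k$.

Theorem 3 serves at least $k/2$ of them with congestion at most $C$. Dividing the flow by its congestion gives a feasible flow of value at least $kd/(2C)$.

Since $\mathrm{OPT}_k$ lies between $\min_eu(e)\cdot\prod_e\gamma(e)$ and $\sum_eu(e)$, there are polynomially many candidates for $d$. We try them all and keep the best flow. ∎

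For unsplittable requests, we can avoid congestion if each request is small by a constant factor.

**Corollary 2.** *Suppose a lossy network has a routing of $K$ requests with congestion at most one, in which no request uses more than a $1/C$ fraction of any capacity. Then in polynomial time we can serve at least $K/(2C)$ requests with congestion at most one.*

*Proof.* Divide all capacities by $C$. The paths of the given routing remain fat, and giving each of them weight $1/C$ shows that $F\ge K/C$. Apply Theorem 3. ∎

**Corollary 3.** *Suppose the $k\ge2$ requests in a lossy network have positive profits. In polynomial time we can find a routing of congestion at most $C$ whose profit is an $\Omega(1/\log k)$ fraction of the best profit attainable with congestion one.*

*Proof.* Group the requests by rounding their profits down to powers of two. Run ISR on each group and keep the most profitable routing. Let $p$ be the largest profit of a request in an optimal routing. Requests of profit below $p/(2k)$ account for at most half of the optimum. The others lie in $O(\log k)$ groups, and within a group ISR loses at most a factor of four. ∎

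The assumption on the gains cannot be dropped from Corollary 1 unless P = NP. Give all arcs of a digraph the same gain $g>1$ and ample capacity, and feed the source through an arc of unit capacity. The best single simple path is then a longest path. Any approximation ratio below $g$ would therefore decide the Hamiltonian path problem.

Our proof controls the total mass that is lost, but not which requests lose it. For this reason it does not give a constant ratio in Corollary 3. Nor does it settle whether all $k$ requests can be served with constant congestion when $F=k$.
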